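\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,hyperref}
\DeclareMathOperator{\orb}{O}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\title{Isospectral deformations of structured matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small perturbation of a linearization can be traced back to a small perturbation of the matrix polynomial. We study a global counterpart of this fact: when can two structured matrix polynomials with the same eigenstructure and sign data be joined by a path that preserves the structure, the grade, and the eigenstructure? For complex Hermitian and skew-symmetric polynomials, regular or singular, such a path always exists. For complex $T$-alternating and $T$-palindromic polynomials, and for complex symmetric polynomials of rank at least three, the only possible obstruction is one sign, which we identify. For real symmetric $n\times n$ polynomials of grade $d$ with simple eigenvalues, the path exists except possibly when the polynomials are indefinite and have no real or infinite eigenvalues. In that case there are exactly two classes if $n\ge3$ and exactly $d+1$ classes if $n=2$. In particular, every real symmetric polynomial with simple eigenvalues and a positive definite leading coefficient can be deformed isospectrally to a diagonal one.
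\end{abstract}

\section{Introduction}

Polynomial eigenvalue problems from mechanics and control usually carry a symmetry, see e.g., \cite{GLR,TM}. Recall that
\begin{equation}\label{pol}
P(\lambda)=\lambda^dA_d+\dots+\lambda A_1+A_0,\qquad A_i\in\mathbb C^{n\times n},
\end{equation}
is a {\it matrix polynomial of grade $d$}, and that its {\it complete eigenstructure} consists of its elementary divisors and minimal indices. The polynomials that share the structure, the size, the grade and the complete eigenstructure of $P$, as well as its sign data in the Hermitian and real symmetric cases, form the {\it orbit} $\orb(P)$. Orbits are the basic objects of stratification theory \cite{DDD,DJKV}.

Dmytryshyn \cite{Dm} gave an algorithm that turns a small perturbation of the first companion form of $P$ into a perturbation of $P$ itself, using transformation matrices close to the identity. He also proposed extending it to structure-preserving linearizations, for which existence results in odd grade are given in \cite{DPV}. Such results are local. They do not say whether a polynomial whose linearization is equivalent to that of $P$ can be reached from $P$ by a continuous change of coefficients inside $\orb(P)$. For complex pencils this is automatic, since the orbit is an orbit of a connected group. For $d\ge2$ constant congruences typically cover only a small part of $\orb(P)$, and a symmetry imposes quadratic constraints on the eigenvectors.

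In this paper, we determine when $P$ and $Q\in\orb(P)$ lie in the same connected component of $\orb(P)$.
\begin{itemize}
\item Orbits of complex Hermitian and complex skew-symmetric polynomials are connected (Theorems \ref{thH} and \ref{thA}).
\item Orbits of complex $T$-alternating and $T$-palindromic polynomials have at most two components, separated by a ratio of Pfaffians (Theorem \ref{thA}). For complex symmetric polynomials of rank at least three there are also at most two, separated by the parity of a dimension (Theorem \ref{thS}).
\item The orbit of a real symmetric polynomial with simple eigenvalues is connected, unless the polynomial is indefinite and has no real or infinite eigenvalue. Then the orbit has exactly two components if $n\ge3$, and exactly $d+1$ if $n=2$ (Theorem \ref{thR}).
\end{itemize}
The first two items allow arbitrary Jordan structures and minimal indices. The third shows that even a simple spectrum with its sign data can leave discrete invariants undetermined.

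One application is the decoupling of vibrating systems. Isospectral families are parametrized in \cite{LP}, isospectral flows are constructed in \cite{GPFC} and used for decoupling in \cite{CD}, and the existence of a diagonal isospectral system is studied in \cite{LZ}. We are not aware of an earlier result saying which polynomials can be reached by a path. Corollary \ref{dec} shows that a real symmetric system with simple eigenvalues and a positive definite leading coefficient can always be decoupled along a real symmetric isospectral path. Example \ref{exR} shows that this may be impossible without definiteness, even when a diagonal isospectral system exists.

Several of our tools are classical. Section \ref{secC} uses Kneser's neighbouring lattices \cite{Kn}, spinor norms, and the parity theorem of Atiyah and Mumford \cite{At,Mu}. The closest general result known to us is Heinloth's description of the components of moduli stacks of torsors \cite{He}, which does not address the real conditions arising for Hermitian and real symmetric polynomials. Section \ref{secR} uses bordering in the spirit of \cite{FP}. The invariants that appear have well-known relatives: Kitaev's Pfaffian sign \cite{Ki}, the Zak phase \cite{Za}, and the Cauchy index in Brockett's theorem \cite{Br}. The main work here is to prove that there are no other invariants.

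\section{Structured matrix polynomials and their orbits}\label{secP}

We call $P$ {\it structured} if $P^\star=\eta P$, with the following meanings of $\star$ for matrix functions $G$ and for points $z\in\mathbb C\cup\{\infty\}$:
\[
\begin{array}{l|l|l|l}
\text{structure}&G^\star(\lambda)&z^\star&\eta\\ \hline
\text{Hermitian}&G(\bar\lambda)^*&\bar z&1\\
\text{symmetric, skew-symmetric}&G(\lambda)^T&z&1,\,-1\\
T\text{-even},\ T\text{-odd}&G(-\lambda)^T&-z&1,\,-1
\end{array}
\]
The last two structures are called {\it $T$-alternating}. M\"obius transformations \cite{MMMM} and constant factors map $T$-(anti)palindromic polynomials to $T$-alternating ones, and $*$-(anti)palindromic and $*$-alternating polynomials to Hermitian ones. They map orbits to orbits, the sign data being defined by this correspondence. Thus our results cover these structures too.

By a {\it germ at $z$} we mean a germ on a neighbourhood of $\{z,z^\star\}$. A matrix germ is {\it unimodular} if it and its inverse are holomorphic. The local variable is $t=\lambda-z$, or $t=1/\lambda$ for $z=\infty$.

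Let $P\ne0$ have rank $r$, and let $N$ be a minimal basis of its right null space, with column degrees $\varepsilon_i$. Put $P_z=P$ and $N_z=N$ for finite $z$, and
\[
P_\infty=\lambda^{-d}P,\qquad N_\infty=N\diag(\lambda^{-\varepsilon_i}).
\]
Minimality means that every $N_z$ has full column rank at $z$ \cite{Fo}. Choose a holomorphic germ $B_z$ with $\det[B_z,N_z]=1$. The $r\times r$ germ $\widehat P_z=B_z^\star P_zB_z$ is the {\it nondegenerate part} of $P$ at $z$. The exponents $m_1,\dots,m_r\ge0$ in its Smith form are the {\it partial multiplicities} at $z$. We always list the zero ones too.

If $z=z^\star$, a unimodular congruence brings $\widehat P_z$ to a direct sum of the following blocks, where $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$:
\begin{itemize}
\item $s_it^{m_i}$ with $s_i=\pm1$ (Hermitian); $t^m$ (symmetric); $t^mJ$ (skew-symmetric);
\item $t^m$ if $(-1)^m=\eta_z$ and $t^mJ$ otherwise ($T$-alternating), where $\eta_0=\eta$ and $\eta_\infty=(-1)^d\eta$.
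\end{itemize}
Indeed, one divides by the lowest power of $t$, splits off a maximal nonsingular principal block $F$ by a Schur complement, and uses the congruence $(F(z)^{-1}F)^{1/2}$ to make $F$ constant. The same pivots work for all nearby polynomials with the same complete eigenstructure, so the reduction depends continuously on such polynomials.

In the Hermitian case the pairs $(m_i,s_i)$ at all $z\in\mathbb R\cup\{\infty\}$ are the {\it sign data}. They carry the same information as the sign characteristic \cite{MNTX} together with the inertia of $P$ at one real point that is not an eigenvalue.

\begin{definition}
The {\it orbit} $\orb(P)$ is the set of polynomials with the same structure, size, grade, minimal indices and partial multiplicities as $P$, and, in the Hermitian case, the same sign data. For real symmetric $P$ we take the real polynomials in its Hermitian orbit. Two polynomials are {\it joined} if a continuous path in the orbit connects them.
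\end{definition}

Orbits are semialgebraic, so being joined is the same as lying in one connected component. The normal forms above, and the Smith form when $z\ne z^\star$, give the following lemma.

\begin{lemma}\label{loc}
A structured polynomial $Q$ of grade $d$ belongs to the complex orbit $\orb(P)$ if and only if it has a minimal basis $N'$ with the column degrees of $N$ and, for every $z$, there is a unimodular germ $C_z$ with $Q=C_z^\star PC_z$ and $C_zN'=N$.
\end{lemma}

\section{Deformations over the complex numbers}\label{secC}

In Section \ref{secM} we describe all points of an orbit by finitely many local changes of basis. In Sections \ref{secH}--\ref{secS} we remove these changes along a path.

\subsection{Modifications}\label{secM}

An {\it isometry} is an invertible matrix $g$, rational or a meromorphic germ, with $g^\star Pg=P$ and $gN=N$. In the basis $[B_z,N_z]$ it has the form
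\begin{equation}\label{iso}
g=\begin{bmatrix}u&0\\ X&I\end{bmatrix},\qquad u^\star\widehat P_zu=\widehat P_z,
\end{equation}
with arbitrary $X$. A {\it modification} consists of a finite set $Z=Z^\star$ and an isometry $g_z=g_{z^\star}$ at each $z\in Z$. A rational matrix $G$ {\it solves} it if $g_z^{-1}G$ is unimodular at each $z\in Z$, and $G$ is unimodular at all other points, including $\infty$. Two solutions differ by a constant right factor, so they give joined polynomials $G^\star PG$.

\begin{lemma}\label{mod}
If $G$ solves a modification, then $G^\star PG\in\orb(P)$. Conversely, for $Q\in\orb(P)$ there is an invertible rational $G$ with $Q=G^\star PG$ and $GN'=N$. Every such $G$ solves the modification $g_z=GC_z^{-1}$, where $Z$ is any sufficiently large finite set.
\end{lemma}

\begin{proof}
For the first claim put $Q=G^\star PG$ and $N'=G^{-1}N$. Let $C_z=g_z^{-1}G$ on $Z$ and $C_z=G$ elsewhere. Then $Q_z=C_z^\star P_zC_z$ and $N'_z=C_z^{-1}N_z$ are holomorphic for all $z$, and $N'_z$ has full rank. Hence Lemma \ref{loc} applies.

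For the converse it suffices to show that the nondegenerate forms induced by $P$ and $Q$ are congruent over $\mathbb C(\lambda)$. Skew-symmetric forms are classified by their rank. So are $T$-alternating forms, since they can be diagonalized and every element of $\mathbb C(\lambda^2)$ has the form $ff^\star$. Symmetric forms over $\mathbb C(\lambda)$ are classified by rank and discriminant, by Tsen's theorem \cite{Lam}. The discriminants agree because the algebraic multiplicities do.

In the Hermitian case we use Witt's theorem \cite{Wi}: a quadratic form over $\mathbb R(\lambda)$ of dimension at least three that is indefinite at almost every real point is isotropic. Hence a Hermitian form of signature zero at almost every real point splits off hyperbolic planes until nothing is left. Apply this to the direct sum of the forms of $P$ and $-Q$, and use Witt cancellation. The last claim is immediate.
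\end{proof}

Two operations leave $Q$ unchanged. We may multiply one $g_z$ on the right by a unimodular isometry. We may also multiply $G$ and all $g_z$ on the left by one rational isometry, after enlarging $Z$.

\begin{lemma}\label{fam}
Let $g_z(\tau)$, $z\in Z$, be a family of modifications. Assume that $g_z(\tau)^{\pm1}$ have bounded pole orders and continuous Laurent coefficients, and that $\sum_{z\in Z}\ord_z\det g_z(\tau)=0$. Then the solvable $\tau$ form an open set, on which the solution can be chosen continuously. If the Laurent coefficients are polynomials in $\tau\in\mathbb C$, this set is empty or has a finite complement.
\end{lemma}

\begin{proof}
Let $\nu$ bound the pole orders. The rational vectors with poles only in $Z$, of order at most $\nu$, form a space of dimension $n+n\nu|Z|$. Holomorphy of $g_z^{-1}v$ at the point $z$ imposes $n\nu+\ord_z\det g_z$ linear conditions. So the space $\Gamma$ of vectors satisfying all these conditions has dimension at least $n$.

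Fix $\lambda_0\notin Z$. If $G$ is a solution, then $\Gamma=G\,\mathbb C^n$, and evaluation at $\lambda_0$ is injective on $\Gamma$. Conversely, if it is injective, there is a unique $G$ with columns in $\Gamma$ and $G(\lambda_0)=I$. The orders of $\det G$ sum to zero, so $G$ is a solution. Thus solvability means that a matrix, built linearly from finitely many Laurent coefficients of the $g_z^{-1}$, has full column rank. All the claims follow.
\end{proof}

Call $u$ in \eqref{iso} {\it elementary} if $u=u(1)$ for a family of isometries $u(\tau)$ of $\widehat P_z$ that is polynomial in $\tau\in\mathbb C$, has determinant $1$, and has $u(0)=I$. Products of elementary isometries are elementary.

\begin{lemma}\label{elem}
If $Q$ comes from a modification in which every $u_z$ is elementary, then $Q$ is joined to $P$.
\end{lemma}

\begin{proof}
Replace $u_z$ by $u_z(\tau)$ and $X_z$ by $\tau X_z$. This family is solvable at $\tau=0$ and $\tau=1$. Join $0$ to $1$ in $\mathbb C$, avoiding the finitely many unsolvable values, and apply Lemmas \ref{mod} and \ref{fam}.
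\end{proof}

\subsection{Hermitian polynomials}\label{secH}

Here the isometry condition involves complex conjugation, so we cannot rely on complex parameters to avoid the unsolvable modifications. Instead we remove one pole at a time. Write $\langle v,w\rangle=v^\star Pw$. Let $\Lambda_z$ be the module of holomorphic vector germs at $z$. A bar over a module denotes its image modulo the null space of $P$.

\begin{lemma}\label{step}
Let $P$ be Hermitian and let $z$ be finite and not an eigenvalue. Let $x\in\Lambda_z$, $x_0=x(z)$, and $y=P(z)x_0\ne0$. If $z\notin\mathbb R$, assume that $x=0$ near $\bar z$ and put $\gamma=y^*x_0/(\bar z-z)$. If $z\in\mathbb R$, assume that $\langle x,x\rangle=O(t^2)$ and put $\gamma=-y^*x'(z)$. Suppose that $\gamma\ne0$, and set
\[
E=I-\frac{x_0y^*}{\gamma(\lambda-z)},\qquad
\Lambda^0=\{w\in\Lambda_z:\ \langle x/t,w\rangle\text{ is holomorphic}\}.
\]
Then $E\Lambda_z$ is generated by $\Lambda^0$ and $x/t$. Moreover, $P_1=E^\star PE$ lies in $\orb(P)$, has the minimal basis $E^{-1}N$, and is joined to $P$.
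\end{lemma}

\begin{proof}
We have $\Lambda^0=\{w\in\Lambda_z:y^*w(\bar z)=0\}$. Let $\Lambda^1$ be generated by $\Lambda^0$ and $x/t$. Then $\Lambda^0$ has codimension one in both $\Lambda_z$ and $\Lambda^1$. For real $z$ the hypothesis gives $y^*x_0=0$. In both cases
\[
\det E=\frac{\lambda-\bar z}{\lambda-z},\qquad E^{-1}=I+\frac{x_0y^*}{\gamma(\lambda-\bar z)}.
\]
By the choice of $\gamma$, the matrix $E^{-1}$ maps $\Lambda^1$ into $\Lambda_z$. Comparing determinants gives $E\Lambda_z=\Lambda^1$.

The form $\langle\cdot,\cdot\rangle$ is holomorphic on $\Lambda^1$, so $P_1$ is holomorphic at $z$ and $\bar z$. The modules $\Lambda^1$ and $\Lambda_z$ contain the same null vectors of $P$, because $y^*N(\bar z)=0$ and $P(z)x_0\ne0$. Hence $E^{-1}N$ is a minimal basis with the same degrees. Also $\bar\Lambda^0$ has codimension one in both $\bar\Lambda_z$ and $\bar\Lambda^1$, so the nondegenerate part of $P_1$ at $z$ is unimodular. For real $z$ its inertia is that of $\widehat P_z$, by continuity. At all other points $E$ is unimodular. Thus $P_1\in\orb(P)$.

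If $z\notin\mathbb R$, keep $x_0$ fixed and move $z$ to a real point, avoiding the eigenvalues and the finitely many zeros of $x_0^*P(\bar z)x_0$. If $z\in\mathbb R$, add $st\tilde x$ to $x$, where $s$ is real and $y^*\tilde x=-i$. This preserves the hypothesis on $\langle x,x\rangle$ and adds $is$ to $\gamma$. Let $|s|\to\infty$, with the sign of $s$ chosen so that $\gamma$ does not vanish. In both cases $\gamma\to\infty$, and $P_1$ tends to $P$ within $\orb(P)$.
\end{proof}

\begin{theorem}\label{thH}
The orbit of every complex Hermitian matrix polynomial is connected.
\end{theorem}

\begin{proof}
Let $Q=G^\star PG$ as in Lemma \ref{mod}, and put $\Lambda'_z=G\Lambda_z$. Let $\Sigma\subset Z$ consist of $\infty$ and the eigenvalues.

We first arrange that $\bar\Lambda'_z=\bar\Lambda_z$ for $z\in\Sigma$. Write the nondegenerate form as a matrix $F$ in a rational basis, and write the $u_z$ in that basis. Choose $|\zeta|=1$ so that all $\zeta I+u_z$, $z\in\Sigma$, are invertible. The germs
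\[
A_z=F(\zeta I+u_z)^{-1}(\zeta I-u_z)
\]
satisfy $A_z^\star=-A_z$. By interpolation and symmetrization, there is a rational $A=-A^\star$ agreeing with all of them to any prescribed order. Then $H=\zeta(I-F^{-1}A)(I+F^{-1}A)^{-1}$ is a rational isometry of $F$ that agrees with each $u_z$ to high order. Extend $H$ by the identity on $N$, and replace $G$ by $H^{-1}G$.

We now use induction on
\[
\ell=\sum_{\{z,\bar z\}}\dim_{\mathbb C}\bar\Lambda'_z/(\bar\Lambda'_z\cap\bar\Lambda_z).
\]
Outside $\Sigma$ both modules are self-dual. So if $\ell=0$, they coincide everywhere and all $u_z$ are unimodular. We can then make all $u_z=I$ and apply Lemma \ref{elem}.

Let $\ell>0$. There are a point $z\notin\Sigma$ and $x\in\Lambda_z$ such that $P(z)x(z)\ne0$ and the class of $x/t$ lies in $\bar\Lambda'_z$. For nonreal $z$ we take $x=0$ near $\bar z$. For real $z$ we have $\langle x,x\rangle=O(t^2)$, since the form is holomorphic on $\Lambda'_z$.

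We may assume that $\gamma\ne0$. Indeed, replace $g_z$ by $Hg_z$ and $x$ by $Hx$, where $H$ is a unimodular isometry obtained from $I$ by a short path. This does not change $\ell$, and by Lemma \ref{fam} it replaces $Q$ by a polynomial joined to it. For nonreal $z$, such isometries move $x(z)$ to any nearby vector, and $x_0^*P(\bar z)x_0$ does not vanish identically in $x_0$. For real $z$, the isometry \eqref{iso} with $u=\exp(ist\widehat P_z^{-1})$ and $X=0$ changes $\gamma$ by a nonzero multiple of $is$.

Apply Lemma \ref{step}. Since the class of $x/t$ lies in $\bar\Lambda'_z$, we have $\bar\Lambda'_z\cap\bar\Lambda_z\subset\bar\Lambda^0$. Hence $\bar\Lambda'_z\cap\bar\Lambda^1$ strictly contains $\bar\Lambda'_z\cap\bar\Lambda_z$. So the pair $(P_1,E^{-1}G)$ has a smaller $\ell$, and still has equal modules on $\Sigma$. By induction $Q$ is joined to $P_1$, which is joined to $P$.
\end{proof}

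\subsection{Skew-symmetric and $T$-alternating polynomials}\label{secA}

Let $P$ be $T$-alternating. Call $z\in\{0,\infty\}$ a {\it Pfaffian point} if $(-1)^{m_i}=-\eta_z$ for all $r$ partial multiplicities at $z$. Then $\widehat P_z=C^\star DC$, where $C$ is unimodular and $D$ is a direct sum of blocks $t^mJ$. Put
\[
\Pf_z(P)=\det C(z).
\]
This does not depend on $C$. Indeed, group the blocks of $D$ by their exponents. If $H^\star DH=D$ with unimodular $H$, then comparing orders in $H^\star D=DH^{-1}$ shows that $H(z)$ is block triangular. Its diagonal blocks are symplectic, so $\det H(z)=1$.

If both points are Pfaffian, define $\omega(P)=\Pf_0(P)/\Pf_\infty(P)$. A change of the minimal basis, or a scaling of $P$, multiplies both Pfaffians by the same constant. So $\omega$ is well defined and scale invariant, and it is continuous on $\orb(P)$ by Section \ref{secP}. For example, if $P$ is $T$-odd of even grade and $A_0,A_d$ are nonsingular, then $\omega(P)=\Pf A_0/\Pf A_d$.

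\begin{theorem}\label{thA}
The orbit of a complex skew-symmetric polynomial is connected. The orbit of a complex $T$-alternating polynomial $P\ne0$ is connected if $0$ and $\infty$ are not both Pfaffian points. If they both are, then $\omega(Q)=\pm\omega(P)$ for every $Q\in\orb(P)$, and $Q$ is joined to $P$ if and only if $\omega(Q)=\omega(P)$.
\end{theorem}

\begin{proof}
Over a field of characteristic zero, transvections generate the special linear group, the symplectic group, and the special unitary group of an isotropic form \cite{Di,HO}. In the skew-symmetric and $T$-alternating cases, transvections are elementary: one multiplies their coefficient by $\tau$. The skew-symmetric case follows from Lemma \ref{elem}.

In the $T$-alternating case, every $u_z$ of determinant $1$ is elementary. For $z\ne z^\star$, the isometry $u_z$ is an arbitrary invertible matrix near the point $z$, and this determines it near $z^\star$. For $z=z^\star$ and $r\ge2$ the form is isotropic, because every even meromorphic germ has the form $ff^\star$. The case $r=1$ is trivial. So it remains to normalize the determinants.

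Choose a rational $B$ with $\det[B,N]=1$. Then $\det(B^\star PB)$ is a polynomial whose roots are the finite eigenvalues, with their algebraic multiplicities. Scale $Q$ so that the corresponding polynomial for $Q$ is the same. Then $f=\det G$ satisfies $ff^\star=1$. The form can be diagonalized over $\mathbb C(\lambda)$, so there are rational isometries with the determinants $\pm1/f$. Hence we may assume that $\det G=\pm1$, with a sign of our choice.

Take $0,\infty\in Z$. Now $v=\det u_z=\pm1/\det C_z$ is unimodular, and $vv^\star=1$. If $z\ne z^\star$ or $v(z)=1$, multiplying $u_z$ by a suitable branch of $v^{-1/r}$ makes its determinant $1$. At $z\in\{0,\infty\}$ we have $v(z)=\pm1$. If $z$ is not Pfaffian, we can change this sign by a reflection in a $1\times1$ block of the normal form. At one Pfaffian point we can change it by the choice of $\det G$.

This leaves the case of two Pfaffian points. There $\Pf_z(Q)=\det C_z(z)\Pf_z(P)$, so
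\[
\omega(Q)/\omega(P)=\det C_0(0)/\det C_\infty(\infty)=\pm1.
\]
If the ratio is $1$, one choice of $\det G$ corrects both signs, and Lemma \ref{elem} applies. If it is $-1$, continuity of $\omega$ excludes a path.
\end{proof}

\subsection{Complex symmetric polynomials}\label{secS}

Suppose that at each point the $r$ partial multiplicities of a symmetric $P$ all have the same parity. Let $e$ be the number of points, possibly including $\infty$, at which they are odd. Every polynomial in $\orb(P)$ vanishes at these points. Dividing by the corresponding linear factors (lowering the grade by one for $\infty$) gives $\widetilde P$ of grade $\tilde d=d-e$ with only even multiplicities. This division identifies the two orbits.

Let $\tilde d$ be even. At each $z$ choose a basis $b_1,\dots,b_r$ of $\bar\Lambda_z$ in which $\widetilde P_z$ is $\diag(t^{m_i})$. The module $L_z$ generated by the $t^{-m_i/2}b_i$ does not depend on this choice, since it equals $\sum_j(t^{-j}\bar\Lambda_z\cap t^j\bar\Lambda_z^\vee)$, where $\vee$ denotes the dual module. Define $h(P)$ as the dimension of the space of rational vectors, modulo the null space of $P$, that lie in $L_z$ for every finite $z$ and in $t^{\tilde d/2+1}L_\infty$ at infinity.

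\begin{theorem}\label{thS}
Let $P$ be a complex symmetric polynomial of rank $r\ge3$. The orbit $\orb(P)$ is connected if at some point the $r$ partial multiplicities include both parities. Otherwise, it is connected if $d-e$ is odd. If $d-e$ is even, then $Q\in\orb(P)$ is joined to $P$ if and only if $h(Q)\equiv h(P)\pmod2$.
\end{theorem}

\begin{proof}
For a product $u$ of reflections in vectors $v_i$, put $\theta_z(u)=\sum_i\ord_z(v_i^TP_zv_i)\bmod2$. This is the spinor norm over the field of meromorphic germs. Since $r\ge3$, the form is isotropic over this field and over $\mathbb C(\lambda)$. For an isotropic form of dimension at least three, the isometries with determinant $1$ and trivial spinor norm are products of Eichler transformations \cite{Di,HO}
\[
v\mapsto v+\langle w,v\rangle a-\langle a,v\rangle w-\tfrac12\langle w,w\rangle\langle a,v\rangle a,\qquad \langle a,a\rangle=\langle a,w\rangle=0.
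\]
These are elementary: replace $w$ by $\tau w$.

Reflections in the basis vectors of the normal form are unimodular and have $\theta_z=m_i$. Using them we make all $\det u_z=1$. The rational isometry $\diag(f,1/f,1,\dots,1)$, in a basis starting with a hyperbolic pair, has $\theta_z=\ord_zf$. So for any chosen $z_0$ we can make $\theta_z(u_z)=0$ for all $z\ne z_0$, without changing $\Theta=\sum_z\theta_z(u_z)$. By Lemma \ref{elem}, $Q$ is joined to $P$ if $\Theta=0$.

If both parities occur at some point, a product of two unimodular reflections there changes $\Theta$. Otherwise replace $P$ by $\widetilde P$. A rational reflection in $v$ changes $\Theta$ by $\sum_z\ord_z(v^T\widetilde P_zv)=\tilde d$. Restoring the determinants by unimodular reflections in the normal bases does not change $\Theta$. This settles the case of odd $\tilde d$.

Let $\tilde d$ be even. The modules defining $h(P)$ form a vector bundle $\mathcal E$ on the Riemann sphere, with $h(P)=h^0(\mathcal E)$. The expression $v^T\widetilde Pv\,d\lambda$ is a nondegenerate quadratic form on $\mathcal E$ with values in the canonical bundle. For such bundles, $h^0\bmod2$ is constant in connected algebraic families \cite{At,Mu}. The reduction in Section \ref{secP} has locally constant pivots, so these bundles form an algebraic family over $\orb(P)$. Hence joined polynomials have the same parity of $h$.

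It remains to show that $\Theta=1$ changes this parity. Take $z_0$ finite and not an eigenvalue. Then $u_{z_0}$ is an elementary isometry times $\diag(t,1/t,1,\dots,1)$, written in a basis of $L_{z_0}$ that starts with a hyperbolic pair. The family $u_z(\tau)$ connects the bundle of $Q$ to the bundle $\mathcal E'$ obtained from $\mathcal E$ by this single diagonal change.

Put $\mathcal E_0=\mathcal E\cap\mathcal E'$ and $\mathcal E_1=\mathcal E+\mathcal E'$. These bundles are dual with respect to the form. Serre duality and the Riemann--Roch theorem give $h^0(\mathcal E_1)=h^0(\mathcal E_0)+1$. So the sections of $\mathcal E_1$ map onto a line in the hyperbolic plane $\mathcal E_1/\mathcal E_0$. By the residue theorem this line is isotropic, so it is one of $\mathcal E/\mathcal E_0$ and $\mathcal E'/\mathcal E_0$. Therefore $h^0(\mathcal E')=h^0(\mathcal E)\pm1$.
\end{proof}

\section{Real symmetric polynomials}\label{secR}

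In this section $P$ is real symmetric and regular, $d\ge1$, and all $nd$ eigenvalues are simple. We regard polynomials as binary forms, evaluated on the unit circle $S\subset\mathbb R^2$, and count $\infty$ as a real point. Let $\Delta=\det P$, and let $q(v)$ be the number of negative eigenvalues of $P(v)$.

\begin{definition}
A {\it datum of size $n$} is a pair $(\Delta,q)$ with the following properties. The real form $\Delta$ has degree $nd$ and simple roots. The function $q:S\setminus\{\Delta=0\}\to\{0,\dots,n\}$ is locally constant and jumps by $\pm1$ at each zero of $\Delta$. The sign of $\Delta$ is $(-1)^q$. Finally, $q(-v)=q(v)$ for even $d$, and $q(-v)=n-q(v)$ for odd $d$. The datum is {\it exceptional} if $\Delta$ has no real root and $0<q<n$.
\end{definition}

Let $\mathcal X(\Delta,q)$ be the closed set of real symmetric polynomials with this datum. The orbit consists of the positive multiples of its elements, so the two sets have the same components. Congruence by an element of the connected group $SL_n(\mathbb R)$ preserves each component.

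In the exceptional case there are two invariants. For $n=2$ write
\begin{equation}\label{two}
P=\begin{bmatrix}a&b\\b&c\end{bmatrix},\qquad W=\frac{a-c}2+ib .
\end{equation}
Since $|W|^2=(a+c)^2/4-\Delta>0$ on $S$, the number $k(P)$ of roots of $W$ in the upper half-plane is locally constant.

For any $n$, orient the negative spectral subspace $V$ of $P(1,0)$, and transport this orientation along the upper half of $S$. For even $d$ we return to $V$, and $\sigma(P)=\pm1$ records whether the orientation is preserved. For odd $d$ we arrive at $V^\perp$, and $\sigma(P)=\pm1$ is the resulting orientation of $V\oplus V^\perp=\mathbb R^n$. In both cases $\sigma$ is independent of the initial choice and is locally constant.

\begin{theorem}\label{thR}
Let $P$ be a regular real symmetric $n\times n$ polynomial of grade $d\ge1$ with simple eigenvalues. If its datum is not exceptional, then $\orb(P)$ is connected. If it is exceptional, then $\orb(P)$ has exactly $d+1$ components for $n=2$, distinguished by $k$, and exactly two components for $n\ge3$, distinguished by $\sigma$.
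\end{theorem}

The proof is by induction on $n$. In Section \ref{secB} we build polynomials from their leading principal submatrices. In Section \ref{secW} we study how the different ways of doing so are connected, and in Section \ref{secT} we finish the proof.

\subsection{Bordering}\label{secB}

For $n\ge2$ write
\begin{equation}\label{bord}
P=\begin{bmatrix}R&y\\y^T&c\end{bmatrix},\qquad \delta=\det R,\qquad \Delta=c\,\delta-y^T\adj(R)\,y.
\end{equation}
Suppose that $\delta\not\equiv0$ and that $R$ has corank at most one at every point. After rotations of the variable and of the basis, $\infty$ is not a root of $\delta$, and $\kappa=(\adj R)_{11}$ is coprime to $\delta$. Let $u$ be the first column of $\adj R$.

\begin{lemma}\label{alg}
Under these assumptions the following statements hold.
\begin{itemize}
\item[(a)] The map $y\mapsto w=u^Ty\bmod\delta$, from real vectors of grade $d$ to $\mathbb R[\lambda]/(\delta)$, is onto and has the kernel $R\,\mathbb R^{n-1}$.
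\item[(b)] The determinant, as a map to real forms of degree $(n-1)d$, is a submersion at $R$.
\item[(c)] For given $\Delta$ and $y$, an entry $c$ satisfying \eqref{bord} exists if and only if $w^2\equiv-\kappa\Delta\pmod\delta$. It is then unique.
\end{itemize}
\end{lemma}

\begin{proof}
The $2\times2$ minors of $\adj R$ are divisible by $\delta$, so $\kappa\adj R\equiv uu^T\pmod\delta$. This gives (c). It also shows that $w=0$ if and only if $R^{-1}y$ is a polynomial. That polynomial is constant, since the leading coefficient of $R$ is nonsingular. A dimension count gives (a). The derivative of the determinant is $2u^Ty$ in the direction $e_1y^T+ye_1^T$, and $(n-1)\delta$ in the direction $R$. This gives (b).
\end{proof}

Fix a datum $(\Delta,q)$. For a real form $\delta$ of degree $(n-1)d$ that has simple roots and is coprime to $\Delta$, put
\[
q_\delta=q-[\Delta\delta<0],
\]
where the bracket is $1$ if the condition holds and $0$ otherwise. Call $\delta$ {\it admissible} if $q_\delta$ extends continuously across the roots of $\Delta$ and $(\delta,q_\delta)$ is a datum of size $n-1$. By the Schur complement formula, if $P\in\mathcal X(\Delta,q)$ and $\det R$ has simple roots and is coprime to $\Delta$, then $\delta=\det R$ is admissible and $R\in\mathcal X(\delta,q_\delta)$.

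The real roots of $\Delta$, if there are any, cut the real projective line into {\it arcs}. An arc is {\it even} if $q$ has a local extremum on it, and {\it odd} otherwise. It is {\it definite} if $q\in\{0,n\}$ on it; definite arcs are even. At a root where $q$ jumps between $j$ and $j+1$, continuity of $q_\delta$ means that $\delta$ has the sign $(-1)^j$. Thus, up to the choice of its sign, $\delta$ is admissible exactly when it has an odd number of roots on each odd arc, an even number on each even arc, and none on the definite arcs.

The symmetry of $q$ shows that the number $o$ of odd arcs is congruent to $(n-1)d$ modulo $2$. There are at most $nd$ arcs, and at most $n-1$ consecutive arcs are odd. Hence
\begin{equation}\label{odd}
o\le(n-1)d.
\end{equation}
So there is an admissible $\delta$ with one root on each odd arc and no other real roots. If $\Delta$ has no real roots, then in the exceptional case every $\delta$ with simple roots coprime to $\Delta$ is admissible. In the definite case $d$ is even, and $\delta$ must be definite with a prescribed sign.

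\begin{lemma}\label{exist}
If $\delta$ is admissible, then every $R\in\mathcal X(\delta,q_\delta)$ can be bordered to an element of $\mathcal X(\Delta,q)$. For every datum, $\mathcal X(\Delta,q)$ is nonempty.
\end{lemma}

\begin{proof}
At a real root $\mu$ of $\delta$, the function $q_\delta$ jumps between $q(\mu)-1$ and $q(\mu)$. So $R(\mu)$ has $q(\mu)-1$ negative eigenvalues, and $\kappa(\mu)$ has the sign $(-1)^{q(\mu)-1}$. Hence $-\kappa(\mu)\Delta(\mu)>0$, and the congruence in Lemma \ref{alg}(c) has a real solution. The bordered polynomial has $q_\delta+[\Delta\delta<0]=q$ negative eigenvalues. The second claim follows by induction, starting from $P=\Delta$ for $n=1$.
\end{proof}

By Lemma \ref{alg}, the borderings of $R$ form finitely many disjoint affine spaces, which we call {\it sheets}. A sheet is specified by choosing the sign of $w(\mu)=\pm\sqrt{-\kappa(\mu)\Delta(\mu)}$ at each real root of $\delta$ and at each conjugate pair of roots. Changing one of these signs is the {\it flip at $\mu$}. Along a path of matrices $R$ with admissible determinants, each sheet can be transported continuously, and transport commutes with flips.

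\subsection{Chambers and their boundaries}\label{secW}

Assume from now on that $\mathcal X$ is connected for all nonexceptional data of size $n-1$. For size $1$ this is trivial.

A {\it chamber} is a connected component of the set of admissible $\delta$. If $\Delta$ has real roots, a chamber is determined by the numbers of roots of $\delta$ on the arcs. Otherwise it is determined by the number $m$ of real roots of $\delta$ and, for $m=0$, by the sign of $\delta$. (For $m\ge1$, moving each real root to the position of the next one takes $\delta$ to $-\delta$.) Call a chamber {\it ordinary} if its data $(\delta,q_\delta)$ are not exceptional. Every chamber with real roots is ordinary.

For a chamber $\mathcal C$, let $Y_{\mathcal C}$ be the union of the sets $\mathcal X(\delta,q_\delta)$ over $\delta\in\mathcal C$. Let $\Omega_{\mathcal C}\subset\mathcal X(\Delta,q)$ be the set of their borderings. If $\mathcal C$ is ordinary, then $\det:Y_{\mathcal C}\to\mathcal C$ is an open map with nonempty connected fibres, so $Y_{\mathcal C}$ is connected. The same holds if we mark one root of $\delta$ in the upper half-plane. In particular, every point of $\Omega_{\mathcal C}$ can be transported to a sheet over any chosen $R\in Y_{\mathcal C}$.

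\begin{lemma}\label{gen}
Every component of $\mathcal X(\Delta,q)$ meets $\Omega_{\mathcal C}$ for some ordinary chamber $\mathcal C$. If the polynomials are indefinite at some real point, $\mathcal C$ can be chosen to have real roots.
\end{lemma}

\begin{proof}
By a congruence in $SL_n(\mathbb R)$ we can make $\delta=v^T\adj(P)v$ for any real $v\ne0$. For generic $v$ this form is coprime to $\Delta$. Away from the eigenvalues, the complex hypersurface $\{(z,v):v^TP(z)^{-1}v=0,\ v\ne0\}$ is smooth, since $P(z)^{-1}v\ne0$. Multiple roots of $\delta$ are critical points of its projection to $v$. By Sard's theorem the discriminant of $\delta$ is a nonzero polynomial in $v$, so a generic real $v$ gives simple roots.

If $P$ is definite everywhere, the resulting chamber is ordinary. Otherwise take an interval without eigenvalues on which $P$ is indefinite. It contains points $z_1,z_2$ at which the values of $P$ are not proportional, since a scalar polynomial times a constant matrix has multiple eigenvalues. Two nondegenerate indefinite quadratic forms whose product is nonnegative have the same null cone, and so are proportional. Hence $v^TP(z_1)^{-1}v$ and $v^TP(z_2)^{-1}v$ have opposite signs for an open set of $v$. For these $v$ the form $\delta$ has a real root.
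\end{proof}

\begin{lemma}\label{flip}
In an ordinary chamber, the flip at $\mu$ preserves the component of $\mathcal X(\Delta,q)$ in each of the following cases:
\begin{itemize}
\item[(a)] $\mu$ is the first or the last root of $\delta$ on an arc;
\item[(b)] $\mu$ is nonreal and $\Delta$ has a nonreal root.
\end{itemize}
\end{lemma}

\begin{proof}
Move $\mu$ within the chamber towards a root of $\Delta$, keeping the roots of $\delta$ distinct. We obtain a path $\delta_s\to\delta_0$, where $\delta_0$ has simple roots and defines a limiting datum. By Lemma \ref{exist}, this datum is realized by some $R_0$. By Lemma \ref{alg}(b), there is a path $R_s\to R_0$ with $\det R_s=\delta_s$ for small $s$. It lies in $Y_{\mathcal C}$ for $s>0$.

Along this path $w(\mu)\to0$. So any two sheets that differ by the flip at $\mu$ have a common limit, which lies in the closed set $\mathcal X(\Delta,q)$. This proves the claim for all sheets over $R_s$. Transport proves it over all of $Y_{\mathcal C}$.
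\end{proof}

\begin{lemma}\label{coll}
Let $\mu_1,\mu_2$ be real roots of $\delta\in\mathcal C$ with no root of $\delta\Delta$ between them. Let $\mathcal C'$ be the chamber reached when they collide and become a conjugate pair. There is a common boundary point $R_0$ of $Y_{\mathcal C}$ and $Y_{\mathcal C'}$, of corank at most one everywhere, with the following properties.
\begin{itemize}
\item[(a)] Every sheet over an $R\in Y_{\mathcal C'}$ near $R_0$ is joined to $\Omega_{\mathcal C}$.
\item[(b)] A sheet over an $R\in Y_{\mathcal C}$ near $R_0$ is joined to $\Omega_{\mathcal C'}$ if it is {\rm aligned}, that is, if $w(\mu_1)w(\mu_2)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Move the two roots towards each other, obtaining $\delta_s\to\delta_0$ with a double root $\mu$. If $n=2$, put $R_0=\delta_0$. Otherwise, note that the interval between the two roots is an even arc of the datum $(\delta,q_\delta)$. By \eqref{odd}, applied to this datum, it has an admissible form $\delta'$ without roots on that interval. This $\delta'$ stays admissible for all $\delta_s$, and is coprime to $\delta_0$. Fix a realization $R'$ of the datum of $\delta'$, and border it to $R_s$ with $\det R_s=\delta_s$. By Lemma \ref{alg} the $R_s$ can be chosen to converge to some $R_0$. It has corank at most one, because $\delta'$ and $\delta_0$ are coprime. By Lemma \ref{alg}(b), it is also a boundary point of $Y_{\mathcal C'}$.

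For $R_0$ we have $-\kappa(\mu)\Delta(\mu)>0$, since this is a nonzero limit of positive numbers. So for all $R$ near $R_0$, the function $-\kappa\Delta$ has two real analytic square roots near $\mu$. Interpolating either of them at the two nearby roots of $\det R$, together with any choices at the other roots, gives solutions $w$ that depend continuously on $R$. On the side of $\mathcal C'$ these give all the sheets. On the side of $\mathcal C$ they give the aligned ones.
\end{proof}

\subsection{Proof of Theorem \ref{thR}}\label{secT}

{\it Lower bounds.} Let the datum be exceptional. For $n=2$, choose a complex form $W$ of degree $d$ with $|W|^2=-\Delta$ on $S$, and take
\begin{equation}\label{W}
P=\begin{bmatrix}\re W&\im W\\ \im W&-\re W\end{bmatrix}.
\end{equation}
We may take either root from each conjugate pair of roots of $\Delta$, so $k$ assumes all the values $0,\dots,d$. For $n\ge3$, take the direct sum of such a block and a realization of the remaining datum of size $n-2$. The eigenlines of \eqref{W} turn at half the speed of $\arg W$. Conjugating one root of $W$ changes their total turn along a half-circle by $\pi$, and so changes $\sigma$.

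It remains to prove the upper bounds. For $d=1$ the orbit is a congruence orbit of $GL_n(\mathbb R)$ \cite{Th}, so it has at most two components. A nonexceptional pencil has a real eigenvalue. Its canonical form then has a $1\times1$ block and is fixed by a reflection, so the orbit is connected. Hence let $d\ge2$ and $n\ge2$.

\medskip\noindent{\it Case 1: $\Delta$ has no real root and the polynomials are definite.} There is one chamber, and it is ordinary. All flips preserve components by Lemma \ref{flip}(b). So $\mathcal X(\Delta,q)$ is connected, by Lemma \ref{gen}.

\medskip\noindent{\it Case 2: $\Delta$ has a real root.} Let ordinary chambers $\mathcal C$ and $\mathcal C'$ differ by a collision of the first two roots on an arc. By Lemma \ref{flip}(a) we can align any sheet. So, by transport and Lemma \ref{coll}, the sets $\Omega_{\mathcal C}$ and $\Omega_{\mathcal C'}$ meet the same components.

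All ordinary chambers are linked by such collisions. This is clear if the chamber with the fewest real roots is ordinary. Otherwise that chamber has no real roots, and $n\ge3$. Then every other chamber is linked to one with exactly two real roots. Any two of these are linked through a chamber with four real roots, since $(n-1)d\ge4$. By Lemma \ref{gen}, it now suffices to find one ordinary chamber in which all flips preserve components.

If $\Delta$ has a nonreal root, take an ordinary chamber with as few real roots as possible. It has at most two roots on each arc, so Lemma \ref{flip} covers all flips.

If all roots of $\Delta$ are real, there are $nd=o+e_0+e_1$ arcs, where $e_0$ counts the definite arcs and $e_1$ the other even arcs. Between two consecutive definite arcs there is either another even arc, or a monotone passage of $q$ between $0$ and $n$. Such a passage uses $n$ roots, so there are at most $d$ of them. Hence $e_0\le e_1+d$, that is,
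\[
o+2e_1\ge(n-1)d.
\]
Together with \eqref{odd} and the parity of $o$, this gives a chamber whose roots are all real, with at most two on each arc. Lemma \ref{flip}(a) covers all its flips.

\medskip\noindent{\it Case 3: the datum is exceptional and $n\ge3$.} Let $\mathcal C_m$ be the chamber with $m\ge1$ real roots. For odd $d$ we have $q=n/2$, so $m\equiv d\pmod2$ for every $d$. Flips at nonreal roots preserve components, by Lemma \ref{flip}(b). We claim that for $m\ge3$ every point of $\Omega_{\mathcal C_m}$ is joined to $\Omega_{\mathcal C_{m-2}}$.

The function $q_\delta$ alternates between $q-1$ and $q$. One of these values, say $\alpha$, satisfies $1\le\alpha\le n-2$. Choose consecutive roots $\mu_1,\mu_2$ such that $q_\delta=\alpha$ just before $\mu_1$ and just after $\mu_2$. Take $R$ near the corresponding point $R_0$ of Lemma \ref{coll}, and let $\delta=\det R$.

We construct a block diagonal element of $\mathcal X(\delta,q_\delta)$ that separates $\mu_1$ from $\mu_2$. Put $j=\min(d,m-2)$. Let $a$ be a real factor of $\delta$ of degree $d$, whose real roots are the $j$ consecutive roots ending at $\mu_1$. There are enough nonreal roots for this, since $(n-2)d\ge2$. Choose the sign of $a$ so that $[a<0]$ and $q_\delta$ jump in the same direction at these roots. Then $q_\delta-[a<0]$ takes values in $\{\alpha-1,\alpha\}$ for even $d$, and in $[n/2-2,n/2]$ for odd $d$. In both cases the values lie in $[0,n-2]$, so $(\delta/a,\ q_\delta-[a<0])$ is a datum of size $n-2$. Let $R_2$ realize it.

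The set $\mathcal X(\delta,q_\delta)$ is connected, so we can transport a sheet from $R$ to $a\oplus R_2$. Congruence by $\diag(-1,I_{n-2},-1)\in SL_n(\mathbb R)$ fixes $a\oplus R_2$ and flips exactly the roots of $\det R_2$. In particular it flips $\mu_2$ but not $\mu_1$. After transporting back, a sheet that was not aligned has become aligned. The claim follows from Lemma \ref{coll}(b).

By Lemma \ref{gen}, every component therefore meets $\Omega_{\mathcal C_1}$ if $d$ is odd, and $\Omega_{\mathcal C_2}$ if $d$ is even. In the first case there is only one real sign, so there are at most two components. In the second case take $R$ diagonal, with both real roots in its first entry. Congruence by $\diag(-1,-1,I_{n-2})$ flips both real roots, and otherwise only nonreal ones. Again there are at most two components.

\medskip\noindent{\it Case 4: the datum is exceptional and $n=2$.} In the notation \eqref{two} we have $R=\delta=a$ and $w\equiv b$. All chambers are ordinary, and nonreal flips preserve components. By Lemma \ref{coll}(b), two consecutive real roots of $a$ at which $b$ has the same sign can be removed. So every component contains a polynomial for which the signs of $b$ alternate along the zeros of $a$ on $S$.

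For each number $m\ge1$ of real roots, with $m\le d$ and $m\equiv d\pmod2$, there are two such sign patterns. This gives at most two components for each $m$. For even $d$ there are also the chambers $a>0$ and $a<0$, each of which meets only one component. These two components coincide, because a rotation takes $\diag(a,c)$ to $\diag(c,a)$, where $a>0$ and $ac=\Delta$. In total there are at most $d+1$ components. \qed

\begin{corollary}\label{dec}
Let $P$ be a real symmetric polynomial with simple eigenvalues and a positive definite leading coefficient. Then $P$ is joined to a diagonal polynomial. Along the path the eigenvalues, the sign characteristic, and the inertia at every real point are constant. In particular, for $\lambda^2M+\lambda D+K$ with $M$ and $K$ positive definite, both $M$ and $K$ stay positive definite.
\end{corollary}

\begin{proof}
The datum is not exceptional, so it suffices to find a diagonal element of the orbit. Go from $+\infty$ to $-\infty$. Assign the roots at which $q$ increases to the diagonal positions $1,2,\dots,n,1,\dots$ in cyclic order. Do the same with the roots at which $q$ decreases. Since $0\le q\le n$, increases and decreases alternate in each position.

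There are at most $n\lfloor d/2\rfloor$ decreases. The number of increases equals the number of decreases for even $d$, and exceeds it by $n$ for odd $d$. So each position receives at most $d$ roots, and their number has the parity of $d$. Complete each position with conjugate pairs of eigenvalues to a monic polynomial of degree $d$.
\end{proof}

\section{Examples}

The following examples show that the obstructions found above already occur for quadratic polynomials.

\begin{example}\label{exR}
The real symmetric polynomials
\[
P=\begin{bmatrix}\lambda^2-2&-3\lambda\\-3\lambda&2-\lambda^2\end{bmatrix},\qquad
Q=\begin{bmatrix}\lambda^2+1&0\\0&-\lambda^2-4\end{bmatrix}
\]
have the simple eigenvalues $\pm i,\pm2i$ and the same inertia at every real point. For $P$ we have $W=(\lambda-i)(\lambda-2i)$, so $k(P)=2$. Every diagonal polynomial in the orbit has a real $W$, so $k=1$. Hence $P$ cannot be decoupled along a real symmetric isospectral path. By Theorem \ref{thH}, it can be deformed to $Q$ along a Hermitian one.
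\end{example}

\begin{example}
Let $b=(\lambda-z_1)(\lambda-z_2)$, where $\pm z_1,\pm z_2$ are distinct. The $T$-odd polynomial
\[
\begin{bmatrix}0&b(\lambda)\\-b(-\lambda)&0\end{bmatrix}
\]
has simple eigenvalues and $\omega=z_1z_2$. Replacing $z_1$ by $-z_1$ preserves the eigenstructure and changes the sign of $\omega$. So this orbit has exactly two components.
\end{example}

\begin{example}
Let $z_1,\dots,z_n$ be distinct and $n\ge3$. The complex symmetric polynomial $\diag\big((\lambda-z_i)^2\big)$ has $h=0$. Replace its first two entries by the block $\left[\begin{smallmatrix}0&b\\b&1\end{smallmatrix}\right]$, with $b=(\lambda-z_1)(\lambda-z_2)$. The eigenstructure is the same. Now $h=1$, the corresponding space being spanned by $e_1/b$. So this orbit also has exactly two components.
\end{example}

\section{Future work}

Theorem \ref{thR} assumes simple eigenvalues, and Theorem \ref{thS} assumes rank at least three. We have not treated the remaining symmetric cases, or real alternating and real palindromic polynomials. Corollary \ref{dec} does not claim that a semidefinite damping matrix stays semidefinite along the path. Finally, our proofs give no bound on the length or the conditioning of the paths. Such bounds would make it possible to follow a path numerically, with a structured version of the recovery algorithm of \cite{Dm} as the corrector step.

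\end{document}
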